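# Optimal Randomized Block Stochastic Gradient Tracking over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex optimization over a network of $m$ agents. In one iteration, each agent may evaluate one of $b$ blocks of a stochastic gradient and exchange one round of messages. Yousefian, Yevale, and Kaushik obtained rates of $O(1/k)$ for suboptimality and $O(1/k^2)$ for consensus violation in this setting. We give an accelerated block gradient tracking method with the same budget per iteration. Its $1/k$ term is minimax optimal up to an absolute constant and depends on neither the network nor the heterogeneity of the data. Its consensus violation is $O(1/k^4)$, and without noise it converges linearly. We prove lower bounds for all randomized algorithms that match this linear rate on rings, grids, complete graphs, and bounded-degree expanders. On expanders with condition number $\kappa$, the optimal number of iterations per constant-factor error reduction is $\Theta(b+b\sqrt{\kappa/m}+\sqrt\kappa\log(2b))$. The logarithm appears neither with a central server nor with full gradients, and it is necessary even when all agents hold the same function.

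## I. Introduction

Let $m\ge2$ agents be placed on a connected undirected graph of diameter $D$. They seek the solution $x^*$ of

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\mathbb E[f_i(x,\xi_i)].\tag{1}$$

We keep the assumptions of [1].

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Samples are independent across agents and queries. For all $i$ and $x$, $\mathbb E[\nabla f_i(x,\xi_i)]=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2$, where $\nu\ge0$.

The coordinates are partitioned into $b$ blocks, and $P_\ell$ is the orthogonal projection onto block $\ell$. In one *iteration*, each agent evaluates at most one vector $P_\ell\nabla f_i(x,\xi_i)$ and then communicates once with its neighbors. All rates below count iterations in this sense.

For a weight matrix with spectral gap $1-\rho$, put $\chi=(1-\rho)^{-1/2}$ if the matrix is symmetric and $\chi=(1-\rho)^{-1}$ otherwise. A method has *time constant* $\tau$ if its error decays like $e^{-k/\tau}$.

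**Existing methods and research gap.** The DRBSGT method of [1] extends stochastic gradient tracking [2] to random blocks. Theorem 1 of [1] gives $O(1/k)$ suboptimality and $O(1/k^2)$ consensus violation, with constants that depend on the network. An earlier block tracking method, for deterministic problems, appears in [9].

Later progress on networks mostly concerns full gradients. The dependence on the weights was sharpened in [3], [4], and the transient phase was shortened in [5]. The optimal deterministic time constant is $\chi\sqrt\kappa$ [7], [8], and Sun and Yuan [6] attain it under noise up to logarithmic factors. With a block oracle, each full gradient costs $b$ iterations, so the guarantees of these accelerated methods become no better than $b\sqrt\kappa$.

With a central server and exact gradients, gradient memory gives linear convergence from random blocks [10], [11]. The closest result to ours is the analysis of ADIANA [12] by He, Huang, and Yuan [13]. Applied to random blocks, it gives the time constant $b+(1+b/\sqrt m)\sqrt\kappa$, and [13] has a matching lower bound for linear-span methods with independent compressors. Accelerated decentralized methods for finite sums [14], [15] use related ideas, but a block of a gradient is not the gradient of a convex summand.

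To our knowledge, the optimal rate for block oracles on a network has remained open. One might expect the larger of the server rate and the full-gradient network rate. We show that this is false.

**Table 1.** Iterations needed for accuracy $\varepsilon$.

| Method | Oracle per iteration | Network | Iterations |
|---|---|---|---|
| DRBSGT [1] | one noisy block | graph | $O(1/\varepsilon)$, even if $\nu=0$ |
| ADIANA [12], [13] | $O(1)$ exact blocks | server | $\tilde O\big((b+(1+\frac b{\sqrt m})\sqrt\kappa)\log\frac1\varepsilon\big)$ |
| Acc-GT [8] | exact full gradient | graph | $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ |
| MG-ADSGD [6] | noisy full gradient | graph | $\tilde O\big((\chi\sqrt\kappa+\frac{\nu^2}{m\mu\varepsilon})\log\frac1\varepsilon\big)$ |
| **This work** | one noisy block | graph | $O\big(\tau\log\frac1\varepsilon+\frac{b\nu^2}{m\mu\varepsilon}\big)$ |

In the last row, $\tau$ is given by (2) when $\nu=0$. When $\nu>0$, the logarithm in (2) is replaced by $\log(2m)$; see Remark 2.

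**Main contributions.**

(i) Theorem 1 gives a method with leading error term $O(b\nu^2/(m\mu k))$ and consensus violation $O(1/k^4)$. When $\nu=0$, its time constant is of order

$$b+b\sqrt{\kappa/m}+\sqrt\kappa\,\min\{D,\ \chi\log(2+b/\chi)\}.\tag{2}$$

A change of algorithm is needed: Proposition 2 shows that DRBSGT cannot beat $1/k$ even without noise.

(ii) Theorem 2 gives lower bounds for arbitrary randomized algorithms. Its main ingredient is a smooth strongly convex chain in which an agent must collect a constant fraction of the blocks of one level before the next level is revealed.

(iii) Corollary 1 determines the optimal time constant, up to constant factors, on the standard network families. In particular, the logarithm in (2) cannot be removed.

**Outline.** Section II describes the method and Section III analyzes it. Section IV proves the lower bounds. Section V states what remains open.

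**Notation.** A bold letter $\mathbf a$ denotes an array with rows $a_1,\dots,a_m\in\mathbb R^n$. We set $\bar a=\frac1m\sum_i a_i$ and $\mathbf a^\perp=\mathbf a-\mathbf 1\bar a$. Arrays carry the *normalized* norm $\|\mathbf a\|^2=\frac1m\sum_i\|a_i\|^2$, so that $\|\mathbf a\|^2=\|\bar a\|^2+\|\mathbf a^\perp\|^2$. The array $\mathbf G(\mathbf a)$ has rows $\nabla f_i(a_i)$, and $\mathbf G(x):=\mathbf G(\mathbf 1x)$. We write $f^*=f(x^*)$, and $\zeta=\|\mathbf G(x^*)\|$ measures heterogeneity.

## II. Algorithm Outline

**Assumption 3.** Block indices are uniform on $\{1,\dots,b\}$ and are independent of one another and of the samples.

**Assumption 4.** The weight matrix $W$ is doubly stochastic and respects the graph, and $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$.

The method runs in epochs of $2N$ iterations. It uses a matrix $Q$ that can be applied in $N$ communication rounds and satisfies

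$$Q\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top Q=\mathbf 1^\top,\qquad \|Q-\tfrac1m\mathbf 1\mathbf 1^\top\|_2\le\delta .$$

We set $\omega=b/N$ and $p=\frac18\min\{1,1/\omega\}$, and we require

$$N\ge b/\sqrt m,\qquad \delta\le p.\tag{3}$$

**Algorithm 1** (Accelerated randomized block stochastic gradient tracking).

*Input:* initial points $\mathbf x_0$ and a nonincreasing sequence $\theta_t>0$. Set $\gamma_t=\theta_t^2/\mu$, $\mathbf z_0=\mathbf w_0=\mathbf x_0$, and $\mathbf h_0=\mathbf y_{-1}=\mathbf g_{-1}=0$. For $t=0,1,\dots$:

1. Form
$$\mathbf v_t=\frac{\theta_t\mathbf z_t+(1-p)\mathbf x_t+p\mathbf w_t}{1+\theta_t},\qquad \mathbf u_t=(1-\theta_t)\mathbf z_t+\theta_t\mathbf v_t .$$
2. Agent $i$ draws $N$ fresh pairs $(\ell_s,\xi_s)$ and computes
$$g_{i,t}=h_{i,t}+\frac bN\sum_{s=1}^N P_{\ell_s}\big(\nabla f_i(v_{i,t},\xi_s)-h_{i,t}\big).$$
3. Update the tracker: $\mathbf y_t=Q\mathbf y_{t-1}+\mathbf g_t-\mathbf g_{t-1}$.
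4. Update
$$\begin{aligned}\mathbf x_{t+1}&=Q(\mathbf v_t-\gamma_t\mathbf y_t), & \mathbf z_{t+1}&=Q\big(\mathbf u_t-\tfrac{\theta_t}\mu\mathbf y_t\big),\\ \mathbf w_{t+1}&=Q\big((1-p)\mathbf w_t+p\mathbf x_t\big), & \mathbf h_{t+1}&=(1-p)\mathbf h_t+p\mathbf g_t .\end{aligned}$$

During the first $N$ iterations of an epoch, the agents perform step 2 and compute $Q\mathbf v_t$ and $Q\mathbf u_t$. During the last $N$, they compute $Q\mathbf y_t$ and $\mathbf w_{t+1}$. Each iteration therefore uses at most one block per agent and two vectors per message, as in [1].

**Remark 1.** The memory $\mathbf h_t$ follows [10], [12], and the pull toward $\mathbf w_t$ is a form of Katyusha momentum [16]. The matching of batch size to communication depth also appears in [6]. The analysis uses the linear model of [8] and decreasing parameters in the manner of [17].

The first lemma supplies $Q$ by standard constructions.

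**Lemma 1.** One can take $\delta=2e^{-N/\chi}$ for every $N$, and $\delta=0$ if $N\ge2D$. Hence (3) can be met with $N=O\big(b/\sqrt m+\min\{D,\chi\log(2+b/\chi)\}\big)$.

*Proof.* If $W$ is nonsymmetric or $\rho=0$, take $Q=W^N$. Otherwise take $Q=\mathsf T_N(W/\rho)/\mathsf T_N(1/\rho)$, where $\mathsf T_N$ is the Chebyshev polynomial, as in [7]. The bound on $\delta$ follows from $\operatorname{arccosh}(1/\rho)\ge\sqrt{1-\rho}$.

If $N\ge\chi\ln(16+16b/\chi)$, then $N\ge\chi$ and $\delta\le\frac18\min\{1,\chi/b\}\le p$. If $N\ge2D$, summing along a breadth-first tree and broadcasting the result gives the exact average. ∎

Let $\mathbb E_t$ denote expectation given the history before epoch $t$. Put $\mathbf G_t=\mathbf G(\mathbf v_t)$, $\mathbf e_t=\mathbf g_t-\mathbf G_t$, and $V_t=\mathbb E_t\|\mathbf e_t\|^2$.

**Lemma 2.** For all $t\ge0$:

(a) $\bar y_t=\bar g_t$ and $\mathbb E_t\mathbf e_t=0$.

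(b) $E_t:=\mathbb E_t\|\bar g_t\|^2=\|\bar G_t\|^2+V_t/m$.

(c) $V_t\le\omega(\|\mathbf G_t-\mathbf h_t\|^2+\nu^2)$.

*Proof.* Part (a) follows by induction from $\mathbf 1^\top Q=\mathbf 1^\top$, and from $\mathbb E[bP_\ell]=I$. Part (b) holds because the rows of $\mathbf e_t$ are conditionally independent.

For (c), note that $\mathbb E\|bP_\ell a\|^2=b\|a\|^2$ for fixed $a$. Thus $g_{i,t}-h_{i,t}$ is an average of $N$ independent terms, each with second moment at most $b(\|\nabla f_i(v_{i,t})-h_{i,t}\|^2+\nu^2)$. ∎

## III. Convergence and Rate Analysis

Throughout this section, Assumptions 1–4 and (3) hold, and

$$\theta_t\le\bar\theta:=\min\Big\{p,\frac1{10\sqrt\kappa}\Big\}.$$

We begin with the linear model

$$l_t(x)=\frac1m\sum_i\big[f_i(v_{i,t})+\langle\nabla f_i(v_{i,t}),x-v_{i,t}\rangle\big],$$

whose gradient is $\bar G_t$.

**Lemma 3.** For every $x$:

(a) $f(x)\le l_t(x)+\frac L2\big(\|x-\bar v_t\|^2+\|\mathbf v_t^\perp\|^2\big)$.

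(b) $f(x)\ge l_t(x)+\frac\mu2\|x-\bar v_t\|^2$.

(c) $f(x)\ge l_t(x)+\frac1{2L}\|\mathbf G(x)-\mathbf G_t\|^2$.

*Proof.* Average over $i$ the corresponding standard inequalities for $f_i$ between $x$ and $v_{i,t}$. ∎

By step 4, $\bar w_t=\sum_{s\le t}\pi_{t,s}\bar x_s$ for deterministic probability weights $\pi_{t,s}$. Define

$$U_t=f(\bar x_t)-f^*,\qquad Z_t=\tfrac\mu2\|\bar z_t-x^*\|^2,\qquad M_t=\sum_s\pi_{t,s}U_s,\qquad \mathbf a_t=\sum_s\pi_{t,s}\mathbf G(\bar x_s).$$

Then $M_{t+1}=(1-p)M_t+pU_t$ and $\mathbf a_{t+1}=(1-p)\mathbf a_t+p\mathbf G(\bar x_t)$. We also use

$$\begin{aligned}
A_t&=\|\mathbf G_t-\mathbf G(\bar x_t)\|^2, & B_t&=\|\mathbf G_t-\mathbf a_t\|^2,\\
H_t&=\|\mathbf h_t-\mathbf a_t\|^2, & C_t&=\theta_t^2\|\mathbf z_t^\perp\|^2+\|\mathbf x_t^\perp\|^2+\|\mathbf w_t^\perp\|^2,\\
Y_t&=\mathbb E_t\|\mathbf y_t^\perp\|^2, & S_t&=\|\mathbf d_t\|^2,
\end{aligned}$$

where $\mathbf d_t=Q\mathbf y_{t-1}-\mathbf g_{t-1}+\mathbf G(\bar x_t)^\perp$.

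**Proposition 1 (Recursive error bounds).** Omitting the index $t$ on the right-hand sides, we have:

(a) $\mathbb E_t[U_{t+1}+Z_{t+1}]\le(1-\theta)\Big[Z+(1-p)U+pM-\frac{(1-p)A+pB}{2L}\Big]-\gamma\|\bar G\|^2+\frac{\gamma(1+L\gamma)}2E+LC$.

(b) $\mathbb E_tC_{t+1}\le\delta^2(7C+4\gamma^2Y)$.

(c) $Y_t\le2S+2A+V$ and $\mathbb E_tS_{t+1}\le3\delta^2Y+3V+3L^2(\gamma^2E+2C)$.

(d) $V_t\le\omega(2B+2H+\nu^2)$ and $\mathbb E_tH_{t+1}\le(1-p)H+pA+p^2V$.

*Proof.* Let $\mathbf r=(1-p)\mathbf x+p\mathbf w$. Step 1 gives

$$\mathbf v=\frac{\theta\mathbf z+\mathbf r}{1+\theta}=\theta\mathbf u+(1-\theta)\mathbf r,\qquad \theta\mathbf u=\frac{\theta\mathbf z+\theta^2\mathbf r}{1+\theta}.$$

By the Cauchy–Schwarz inequality,

$$\|\mathbf v^\perp\|^2\le2C,\qquad \theta^2\|\mathbf u^\perp\|^2\le C.\tag{4}$$

(a) Since $\bar x_{t+1}=\bar v-\gamma\bar g$, Lemma 3(a) and (4) give

$$\mathbb E_tf(\bar x_{t+1})\le l(\bar v)-\gamma\|\bar G\|^2+\tfrac{L\gamma^2}2E+LC .$$

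Since $\bar z_{t+1}=\bar u-\frac\theta\mu\bar g$, convexity of the squared norm and Lemma 3(b) give

$$\begin{aligned}\mathbb E_tZ_{t+1}&=\tfrac\mu2\|\bar u-x^*\|^2+\theta\big(l(x^*)-l(\bar u)\big)+\tfrac\gamma2E\\&\le(1-\theta)Z+\theta f^*-\theta\, l(\bar u)+\tfrac\gamma2E .\end{aligned}$$

Add the two bounds. As $l$ is affine,

$$l(\bar v)-\theta\, l(\bar u)=(1-\theta)\big[(1-p)\,l(\bar x)+p\,l(\bar w)\big].$$

Lemma 3(c) gives $l(\bar x)\le f^*+U-A/(2L)$. Applying it at each $\bar x_s$ and using Jensen's inequality gives $l(\bar w)\le f^*+M-B/(2L)$. This proves (a).

(b) For every array, $\|(Q\mathbf a)^\perp\|\le\delta\|\mathbf a^\perp\|$. By (4) and $\theta_{t+1}\le\theta_t$, the three terms of $C_{t+1}$ are at most

$$\delta^2(2C+2\gamma^2\|\mathbf y^\perp\|^2),\qquad \delta^2(4C+2\gamma^2\|\mathbf y^\perp\|^2),\qquad \delta^2C .$$

(c) Lemma 2(a) and step 3 give the identities

$$\mathbf y_t^\perp=\mathbf d_t+(\mathbf G_t-\mathbf G(\bar x_t))^\perp+\mathbf e_t^\perp,\qquad \mathbf d_{t+1}=Q\mathbf y_t^\perp-\mathbf e_t^\perp+(\mathbf G(\bar x_{t+1})-\mathbf G_t)^\perp .$$

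In the first, $\mathbf e_t^\perp$ has conditional mean zero and the other two terms are determined by the history. In the second, $\|\mathbf G(\bar x_{t+1})-\mathbf G_t\|^2\le L^2(\gamma^2\|\bar g\|^2+\|\mathbf v^\perp\|^2)$. Both bounds follow.

(d) The first bound follows from Lemma 2(c). For the second, write

$$\mathbf h_{t+1}-\mathbf a_{t+1}=(1-p)(\mathbf h_t-\mathbf a_t)+p(\mathbf G_t-\mathbf G(\bar x_t))+p\mathbf e_t$$

and use convexity and $\mathbb E_t\mathbf e_t=0$. ∎

We now state the main upper bound. At iteration $k=2Nt$, define

$$\mathrm{err}_{1,k}=\frac1m\sum_i\mathbb E[f(x_{i,t})-f^*],\qquad \mathrm{err}_{2,k}=\mathbb E\|\mathbf x_t^\perp\|^2,\qquad \mathrm{err}_{3,k}=\mathbb E\|\mathbf y_t^\perp\|^2 .$$

Note that $\frac2\mu\mathrm{err}_{1,k}$ bounds $\mathbb E\|\bar x_t-x^*\|^2$, the optimality metric of [1].

**Theorem 1 (Rate statements).** Let Assumptions 1–4 and (3) hold. Fix an integer $t_0\ge0$, and set $\Gamma=16/\bar\theta$ and $\theta_t=16/(\Gamma+(t-t_0)_+)$. Define

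$$\tau=\frac N{\bar\theta}=\max\{8b,\,10N\sqrt\kappa\},\qquad \Delta=4U_0+6L\|\mathbf x_0^\perp\|^2+\frac{\|\mathbf G(\bar x_0)\|^2}L .$$

(a) Let $k_0=2Nt_0$. For every $k=2Nt\ge k_0$, with $K=k-k_0+32\tau$,

$$\boxed{\ \mathrm{err}_{1,k}\le\Delta\,e^{-k_0/(8\tau)}\Big(\frac{32\tau}K\Big)^4+\frac{342\,b\nu^2}{m\mu K}+\frac{2^{21}\delta^2\tau^2\,b\nu^2}{\mu K^3}.\ }$$

(b) The consensus and tracking errors satisfy

$$\limsup_{k\to\infty}k^4\,\mathrm{err}_{2,k}\le\frac{2^{26}\delta^2N^3b\nu^2}{\mu^2},\qquad \limsup_{k\to\infty}\mathrm{err}_{3,k}\le\frac{11\,b\nu^2}N .$$

*Proof.* (a) Define the nonincreasing weights

$$\sigma_t=32L\delta^2\gamma_t^2,\qquad \beta_t=\frac{\gamma_t}m+4\sigma_t,\qquad \lambda_t=\frac{8\omega\beta_t}p,$$

and the Lyapunov function

$$\Phi_t=U_t+Z_t+\Big(1+\frac{\theta_t}{2p}\Big)M_t+2LC_t+\sigma_tS_t+\lambda_tH_t .$$

We have $L\gamma\le10^{-2}$, $\delta\le p\le\frac18$, and $p\omega\le\frac18$. Put $\bar\omega=\max\{1,\omega\}$. Condition (3) gives $\bar\omega^2\le m$ and $\delta\bar\omega\le\frac18$, and $\omega/p\le8\bar\omega^2$. Hence

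$$L\sigma\le10^{-4},\qquad L\lambda\le64\big(L\gamma+2(L\gamma)^2\big)\le\tfrac23,\qquad \lambda p^2\le\beta .$$

Bound the weights in $\Phi_{t+1}$ by those in $\Phi_t$ and apply Proposition 1. We eliminate $Y$, $E$, and $V$ in this order.

- The coefficient of $Y$ is $8L\delta^2\gamma^2+3\delta^2\sigma\le\sigma/3$. Substitute $Y\le2S+2A+V$.
- The coefficient of $E$ is $\frac\gamma2(1+L\gamma)+3\sigma L^2\gamma^2\le\gamma$. By Lemma 2(b), $\gamma E-\gamma\|\bar G\|^2=\gamma V/m$.
- The coefficient of $V$ is now at most $\frac\gamma m+\frac{10}3\sigma+\lambda p^2\le2\beta$. By Proposition 1(d), $2\beta V\le\frac{\lambda p}2(B+H)+2\beta\omega\nu^2$.

The remaining coefficients are bounded as follows.

| Term | Coefficient |
|---|---|
| $A$ | $\frac23\sigma+\lambda p-\frac{(1-\theta)(1-p)}{2L}\le0$ |
| $B$ | $\frac p2\big(\lambda-\frac{1-\theta}L\big)\le0$ |
| $U$ | $(1-\theta)(1-p)+p+\frac\theta2\le1-\frac\theta4$ |
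| $Z$ | $1-\theta$ |
| $M$ | $(1-\theta)p+(1-p)(1+\frac\theta{2p})\le1+\frac\theta{2p}-\frac\theta2$ |
| $C$ | $L+14L\delta^2+6\sigma L^2\le\frac32L$ |
| $S$ | $\frac23\sigma$ |
| $H$ | $(1-\frac p2)\lambda$ |

Since $\theta\le p\le\frac18$, each of the last six is at most $1-\theta/4$ times the corresponding weight in $\Phi_t$. Therefore

$$\mathbb E\Phi_{t+1}\le\Big(1-\frac{\theta_t}4\Big)\mathbb E\Phi_t+\frac{2\omega\nu^2}\mu\Big(\frac{\theta_t^2}m+128\delta^2\kappa\theta_t^4\Big).\tag{5}$$

Put $s=\Gamma+(t-t_0)_+$, $c_1=512\omega\nu^2/(m\mu)$, and $c_3=2^{24}\delta^2\kappa\omega\nu^2/\mu$. Then (5) reads

$$\mathbb E\Phi_{t+1}\le(1-4/s)\,\mathbb E\Phi_t+c_1/s^2+c_3/s^4 .$$

We claim that for $t\ge t_0$,

$$\mathbb E\Phi_t\le\Phi_0e^{-4t_0/\Gamma}\Big(\frac\Gamma s\Big)^4+\frac{c_1}{3s}+\frac{c_3}{s^3}.$$

At $t=t_0$ this follows by summing a geometric series. The induction step uses $(1-j/s)s^{-j}\le(s+1)^{-j}$ for $j=4,1,3$.

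Now substitute $K=2Ns$ and use $\kappa N^2\le\tau^2/100$. The initialization gives $Z_0\le U_0=M_0$, $C_0\le3\|\mathbf x_0^\perp\|^2$, and $S_0\le H_0=\|\mathbf G(\bar x_0)\|^2$, so $\Phi_0\le\Delta$. Finally, smoothness gives $\mathrm{err}_{1,k}\le\mathbb E[U_t+\frac L2\|\mathbf x_t^\perp\|^2]\le\mathbb E\Phi_t$.

(b) The proof of (a) shows that $\mathbb E\Phi_t\to0$. By strong convexity and (4), $\mathbf v_t\to\mathbf 1x^*$, $\bar x_t\to x^*$, and $\mathbf a_t\to\mathbf G(x^*)$ in mean square. Hence the expectations of $A_t$, $B_t$, $C_t$, and $\|\bar G_t\|^2$ tend to zero.

Proposition 1(d) now gives $\mathbb EH_{t+1}\le(1-\frac34p)\mathbb EH_t+\frac p8\nu^2+o(1)$. Thus $\limsup\mathbb EH_t\le\nu^2/6$ and $\limsup\mathbb EV_t\le\frac43\omega\nu^2$.

Proposition 1(c) gives $\mathbb ES_{t+1}\le6\delta^2\mathbb ES_t+(3+3\delta^2)\mathbb EV_t+o(1)$. With $\delta\le\frac18$, this yields $\limsup\mathbb EY_t\le8\limsup\mathbb EV_t\le11\omega\nu^2$.

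Since $\gamma_{t+1}/\gamma_t\to1$, Proposition 1(b) gives

$$\limsup\frac{\mathbb EC_t}{\gamma_t^2}\le\frac{44\delta^2\omega\nu^2}{1-7\delta^2}\le50\delta^2\omega\nu^2 .$$

It remains to substitute $\gamma_t=2^{10}N^2/(\mu K^2)$. ∎

**Remark 2.** The choice $t_0=0$ needs no horizon. If $\nu=0$, a constant $\theta_t=\bar\theta$ gives $\mathrm{err}_{1,k}\le\Delta e^{-k/(8\tau)}$ by (5), and Lemma 1 gives (2).

If $\nu>0$, Lemma 1 provides $\delta\le1/(8\sqrt m)$, and hence (3), with $N=O(b/\sqrt m+\min\{D,\chi\log(2m)\})$. The last term in Theorem 1(a) is then at most a constant times the middle term. Taking $k_0$ of order $\tau\log(\Delta/\varepsilon)$, we reach $\mathrm{err}_{1,k}\le\varepsilon\le\Delta/2$ after $O\big(\tau\log(\Delta/\varepsilon)+b\nu^2/(m\mu\varepsilon)\big)$ iterations.

## IV. Lower Bounds and Optimality

We first show that no choice of stepsizes gives DRBSGT the bound of Theorem 1.

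**Proposition 2.** Let $\nu=0$ and $f_i(x)=\frac\mu2\|x-\vartheta_i\|^2$ with $\sum_i\vartheta_i=0$. Run DRBSGT with deterministic stepsizes $\gamma_k>0$ for which $\mathbb E\|\mathbf x_k\|^2\to0$. Then

$$\liminf_{k\to\infty}k\,\mathbb E\|\bar x_k-x^*\|^2\ge\frac{(b-1)\zeta^2}{m\mu^2}.$$

*Proof.* Here $x^*=0$, and we may assume $(b-1)\zeta>0$. In DRBSGT, $\bar x_{k+1}=\bar x_k-\frac{\gamma_k}m\sum_iP_{\ell_{i,k}}\nabla f_i(x_{i,k})$. Put $\varepsilon_k=\mathbb E\|\bar x_k\|^2$, $a_k=\mu\gamma_k/b$, and $s_k=\frac{b-1}{m\mu^2}\mathbb E\|\mathbf G(\mathbf x_k)\|^2$. Then

$$\varepsilon_{k+1}=(1-a_k)^2\varepsilon_k+a_k^2s_k .$$

The sequence $s_k$ converges to the claimed bound, so $s_k$ and $\varepsilon_k$ are eventually positive. Minimizing over $a_k$ gives $1/\varepsilon_{k+1}\le1/\varepsilon_k+1/s_k$. Summing proves the claim. ∎

This term is absent from the constants in [1], because Lemma 5(g) there treats $\mathbf G(x^*)$ as zero. Our proofs do not use that analysis.

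We turn to general algorithms. Query points, block indices, and messages may be any measurable functions of a shared random seed and the agent's past observations. Messages have unlimited size. The output $\hat x_k$ may use the observations of all agents.

Consider problems that satisfy Assumptions 1 and 2, with $\|x^*\|\le R$ and $\zeta\le LR$. Let $\mathcal E_k$ be the minimax value of $\mathbb E\|\hat x_k-x^*\|^2$, maximized over the dimension and the partition into $b$ blocks. Let $\mathcal E_k^{\rm u}\ge\mathcal E_k$ be the same quantity when blocks are drawn as in Assumption 3. Write $\mathcal B(i,s)$ for the set of agents within distance $s$ of $i$.

**Theorem 2 (Lower bounds).** On every connected graph and for every $k\ge1$:

(a) If $\nu>0$, then $\mathcal E_k\ge\big(2/R^2+m\mu^2k/(b\nu^2)\big)^{-1}$.

(b) Let $\mathcal S$ be a set of agents with $\Lambda:=(\kappa-1)|\mathcal S|/m\ge288$. Let $r\ge1$ be an integer with $(r-1)\,|\mathcal S\cap\mathcal B(i,r-1)|\le b/4$ for all $i$. Then
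$$\mathcal E_k\ge R^2\exp\big(-17\lceil k/r\rceil/\sqrt\Lambda\big).$$

(c) Let $\mathcal S_0,\mathcal S_1$ be sets of equal size at distance $r\ge1$, with $\Lambda:=(\kappa-2)|\mathcal S_0|/(6m)>0$. Then
$$\mathcal E_k\ge R^2\exp\big(-2(\lceil k/r\rceil+1)/\sqrt\Lambda\big).$$

(d) $\mathcal E_k^{\rm u}\ge\frac{R^2}m(1-1/b)^k$.

Parts (b)–(d) hold with $\nu=0$. When $\mathcal S$ contains every agent, the instance in (b) has identical local functions.

Parts (a) and (d) are elementary, and (c) is a randomized version of the chain-splitting argument of [7], [22]. Part (b) is the new one. Its construction draws on smoothed maxima [18], [23], random directions [19], and the wall function of [20]. Tyurin [21] uses a chain that requires many coordinates per step, for nonconvex problems and zero-respecting methods.

We need two lemmas.

**Lemma 4.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Let $v$ be computed from independent randomness and at most $s<d$ adaptively chosen inner products with $u$. For $c>(s+1)/d$,

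$$\Pr\big(\langle u,v\rangle^2>c\|v\|^2\big)\le\frac1{2d\,(c-(s+1)/d)^2}.$$

*Proof.* Treat $v$ as one more measurement direction. By Gram–Schmidt, adding directions when needed, we may assume that there are $s+1$ orthonormal directions whose span contains $v$. Given the values observed so far, the remaining component of $u$ is uniform on a sphere in the orthogonal complement.

The $s+1$ values therefore have the law of the first $s+1$ coordinates of $u$. Their sum of squares has a beta distribution with mean $(s+1)/d$ and variance at most $1/(2d)$. Apply Chebyshev's inequality. ∎

From now on $x=(x_1,\dots,x_T)$ consists of $T$ *levels* in $\mathbb R^d$, and the subscripts $j,t$ refer to levels. Each block contains $d/b$ coordinates of every level. Let $u_1,\dots,u_T\in\mathbb R^d$ be unit vectors.

For $\Lambda\ge288$, set

$$\eta=\sqrt{\Lambda/8}\ge6,\quad \alpha=\frac1{2\eta},\quad q=1-\frac3\eta,\quad a_t=R\sqrt{(1-q)q^{t-1}},\quad c_j=\sum_{t=j}^Ta_t^2 .$$

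Define

$$\Psi_t(v)=\max\{\langle w,v\rangle:\ \|w\|\le1,\ \langle w,u_t\rangle\le\alpha\}.$$

This function is convex and 1-Lipschitz. It satisfies $\Psi_t(u_t)=\alpha$ and $\|v-\langle u_t,v\rangle u_t\|\le\Psi_t(v)\le\|v\|$.

For $1\le j\le T+1$, omitting all terms of level $T+1$, let

$$\varphi_j(x)=c_j-\sum_{t<j}a_t\langle u_t,x_t\rangle+\eta a_j\big(\Psi_j(x_j)-\langle u_j,x_j\rangle\big)+2\eta\sum_{t>j}a_t\Psi_t(x_t).$$

Put $\varphi=\max_j\varphi_j$. Let $\varphi^{(j)}$ be $\max_{j'\le j}\varphi_{j'}$ with $\Psi_t$ replaced by $\|\cdot\|$ for all $t>j$, so that it involves only $u_1,\dots,u_j$.

Let $F(x)=\min_y\{\varphi(y)+\frac\Lambda2\|x-y\|^2\}$, and define $F^{(j)}$ from $\varphi^{(j)}$ in the same way. These Moreau envelopes are convex and $\Lambda$-smooth. Moreover, $g=\nabla F(x)$ if and only if $g\in\partial\varphi(x-g/\Lambda)$.

**Lemma 5.**

(a) The minimizer of $\frac12\|x\|^2+F(x)$ is $x^*=(a_1u_1,\dots,a_Tu_T)$.

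(b) If $\langle u_j,x_j\rangle^2\le\frac12\|x_j\|^2$ and $|\langle u_t,x_t\rangle|\le\alpha\|x_t\|$ for all $t>j$, then $\nabla F(x)=\nabla F^{(j)}(x)$.

(c) Given $x$ and $u_1,\dots,u_{j-1}$, any one block of $\nabla F^{(j)}(x)$ is determined by $d/b+1$ inner products with $u_j$.

*Proof.* (a) Let $s=1+1/\Lambda$. We have $2\eta\alpha=1$ and $c_j\le a_j^2/(1-q)=\eta a_j^2/3$. Hence, for $j\le T$,

$$\varphi_j(sx^*)-\varphi_{T+1}(sx^*)=c_j+s\big[c_j+\eta(\alpha-1)a_j^2+c_{j+1}\big]\le s(3c_j-\eta a_j^2)\le0 .$$

So the linear piece $\varphi_{T+1}$, whose gradient is $-x^*$, is active at $sx^*$. Thus $\nabla F(x^*)=-x^*$.

(b) Let $g=\nabla F^{(j)}(x)$ and $y=x-g/\Lambda$, so that $g\in\partial\varphi^{(j)}(y)$. We show that $g\in\partial\varphi(y)$.

The function $\varphi^{(j)}$ is the sum of a function of the first $j$ levels and $2\eta\sum_{t>j}a_t\|x_t\|$. For $t>j$, the vector $w=g_t/(2\eta a_t)$ is therefore a nonnegative multiple of $x_t$, with $\|w\|\le1$ and $\langle w,y_t\rangle=\|y_t\|$. The hypothesis gives $\langle w,u_t\rangle\le\alpha$. Hence $w$ attains the maximum that defines $\Psi_t(y_t)$, and $w\in\partial\Psi_t(y_t)$. It follows that $g$ is a subgradient of $\max_{j'\le j}\varphi_{j'}$ at $y$.

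It remains to check that this maximum equals $\varphi$ at $y$. For $j\le t\le T$,

$$\begin{aligned}(\varphi_t-\varphi_{t+1})(x)=a_t^2&+a_t\big[\eta\Psi_t(x_t)-(\eta-1)\langle u_t,x_t\rangle\big]\\&+a_{t+1}\big[\eta\Psi_{t+1}(x_{t+1})+\eta\langle u_{t+1},x_{t+1}\rangle\big].\end{aligned}$$

The hypothesis implies $\Psi_t(x_t)\ge|\langle u_t,x_t\rangle|$ for all $t\ge j$, so both brackets are nonnegative at $x$. Each bracket is $2\eta$-Lipschitz. Also, $\varphi^{(j)}$ is $2\eta a_t$-Lipschitz in level $t$, so $\|y_t-x_t\|\le2\eta a_t/\Lambda$. Therefore

$$(\varphi_t-\varphi_{t+1})(y)\ge a_t^2-\frac{8\eta^2}\Lambda a_t^2=0 .$$

Thus $\varphi_j(y)\ge\dots\ge\varphi_{T+1}(y)$, as required.

(c) The value $F^{(j)}(x)$ is unchanged when the same orthogonal map is applied to $x_j$ and $u_j$. Consequently, level $j$ of the gradient is a linear combination of $x_j$ and $u_j$. Its two coefficients, and all other levels of the gradient, depend on $u_j$ only through $\langle u_j,x_j\rangle$. This number and the $d/b$ coordinates of $u_j$ in the requested block determine the answer. ∎

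*Proof of Theorem 2.* (a) Use equal blocks and $\nabla f_i(x,\xi)=\mu(x-\vartheta)+\xi$, with $\xi\sim\mathcal N(0,\nu^2I/n)$ and prior $\vartheta\sim\mathcal N(0,R^2I/(2n))$. Suppose block $\ell$ has been queried $k_\ell$ times, so that $\sum_\ell k_\ell\le mk$. The posterior is Gaussian, with total variance

$$\frac1b\sum_\ell\Big(\frac2{R^2}+\frac{k_\ell\mu^2}{\nu^2}\Big)^{-1}\ge\Big(\frac2{R^2}+\frac{m\mu^2k}{b\nu^2}\Big)^{-1}.$$

We may project the output onto the ball of radius $R$. The event $\|\vartheta\|>R$ then contributes at most $4\,\mathbb E[\|\vartheta\|^2\mathbf 1_{\|\vartheta\|>R}]$ to the Bayes risk, and this vanishes as $n\to\infty$.

(b) Give $f_i=\frac\mu2\|x\|^2+\frac{\mu m}{|\mathcal S|}F$ to the agents in $\mathcal S$, and $f_i=\frac\mu2\|x\|^2$ to the others. Assumption 1 holds. Lemma 5(a) gives $\|x^*\|\le R$ and $\zeta^2=\mu^2\|x^*\|^2(m/|\mathcal S|-1)\le L^2R^2$.

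Draw the $u_t$ independently and uniformly. Let $J=\lceil k/r\rceil$ and take $T>J$. Call iterations $(j-1)r+1,\dots,jr$ *window $j$*. Consider a surrogate run in which $F^{(j)}$ replaces $F$ during window $j$.

Fix a query $x$ made by agent $i$ at iteration $k'$ of window $j$ in this run. It is independent of $u_t$ for $t>j$. Given the seed and $u_1,\dots,u_{j-1}$, it depends on $u_j$ only through answers received in window $j$ at pairs $(i',k'')$ with

$$i'\in\mathcal S,\qquad k''<k',\qquad \operatorname{dist}(i,i')\le k'-k''.$$

By the triangle inequality, the queries that produced these answers depend on $u_j$ only through earlier answers in the same collection. The collection has at most $b/4$ members. By Lemma 5(c), $x$ is therefore computed from at most $d/4+b/4$ adaptive inner products with $u_j$.

Apply Lemma 4 to $u_j$ with $c=\frac12$, and to each later $u_t$ with $s=0$ and $c=\alpha^2$. Take a union bound over the $mk$ queries. With probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms, every query satisfies the hypothesis of Lemma 5(b). On that event, the true run equals the surrogate run by induction on the iteration.

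The surrogate output $\hat x$ is independent of $u_t$ for $t>J$. By Lemma 4, with probability $1-o(1)$ we have $\|\hat x_t-a_tu_t\|^2\ge(1-o(1))a_t^2$ for all these $t$. Hence

$$\mathcal E_k\ge\sum_{t=J+1}^Ta_t^2=R^2(q^J-q^T).$$

Let $T\to\infty$ and use $q\ge e^{-6/\eta}\ge e^{-17/\sqrt\Lambda}$.

(c) Now let $q\in(0,1)$ solve $q=\Lambda(1-q)^2$, which implies $q\ge e^{-1/\sqrt\Lambda}$. Put $a_t=R\sqrt{1-q^2}\,q^t$ for $t\ge0$. For a small $\alpha>0$, define

$$\begin{aligned}\psi_0&=\tfrac12(a_0-\langle u_1,x_1\rangle)^2,\\ \psi_t&=\tfrac12\big(\langle u_t,x_t\rangle-\langle u_{t+1},x_{t+1}\rangle-\alpha\|(x_t,x_{t+1})\|\big)_+^2\quad(1\le t<T),\\ \psi_T&=\tfrac{1-q}2\big(\langle u_T,x_T\rangle-\alpha\|x_T\|\big)_+^2 .\end{aligned}$$

Each function has a Lipschitz gradient, and its Hessian lies between $-\sqrt2\alpha I$ and $3I$ almost everywhere.

Give every agent $\mu\|x\|^2$. Add $\frac{\mu(\kappa-2)}3\sum_{t\text{ even}}\psi_t$ on $\mathcal S_0$, and the corresponding sum over odd $t$ on $\mathcal S_1$. Terms of equal parity involve disjoint levels, so Assumption 1 holds for small $\alpha$. Also $f=2\mu(\frac12\|x\|^2+\Lambda\sum_t\psi_t)$.

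At $\alpha=0$ the minimizer is $(a_tu_t)_{t=1}^T$, because $a_t+\Lambda(2a_t-a_{t-1}-a_{t+1})=0$. At that point $\|\nabla\psi_t\|^2\le2(1-q)^2a_t^2$, so $\zeta^2\le\frac43\mu^2(\kappa-2)R^2<L^2R^2$. We also have $\|x^*\|<R$.

For $\alpha>0$, symmetry gives a minimizer $(a_t^\alpha u_t)_{t=1}^T$, whose coefficients depend on neither $d$ nor the $u_t$. They tend to $a_t$ as $\alpha\to0$. The problem is thus admissible for small $\alpha$.

Use random $u_t$, windows, and $J<T$ as in (b). In window $j$ of the surrogate run, delete all $\psi_t$ with $t\ge j$. Then $u_j$ first appears in window $j$, and only through $\psi_{j-1}$. It cannot reach a holder of $\psi_j$ before the last query of that window, because the two sets are at distance $r$.

Every query by a holder of a deleted $\psi_t$ is therefore independent of the directions that occur in $\psi_t$. By Lemma 4, all deleted gradients vanish at these queries with probability $1-o(1)$. As in (b), $\mathcal E_k\ge\sum_{t=J+1}^T(a_t^\alpha)^2$. Letting $\alpha\to0$ and then $T\to\infty$ gives $R^2q^{2(J+1)}$.

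(d) Let $e$ be a unit vector in block 1. Take $f_1=\frac\mu2\|x\mp\sqrt mRe\|^2$ with a random sign, and $f_i=\frac\mu2\|x\|^2$ for $i>1$. Then $x^*=\pm Re/\sqrt m$ and $\zeta\le\mu R$. With probability $(1-1/b)^k$, agent 1 never draws block 1, and the sign remains unknown. ∎

By Theorem 2(a), the $1/k$ term of Theorem 1 is optimal up to an absolute constant on every graph. We finish with the noise-free rate. Call $\tau^*$ the *optimal time constant* of a family of networks if, for all $k$,

$$\frac cm R^2e^{-Ck/\tau^*}\le\mathcal E_k^{\rm u}\le C\kappa R^2e^{-ck/\tau^*},$$

where $c,C>0$ depend only on the family. The minimax iteration complexity is then $\Theta(\tau^*\log(R^2/\varepsilon))$ once $\varepsilon/R^2$ is below a constant times $(m\kappa)^{-2}$.

**Corollary 1.** Let $\nu=0$ and $\kappa\ge289$. In each case below,

$$\boxed{\ \tau^*=b+b\sqrt{\kappa/m}+\sqrt\kappa\,\mathcal T\ }$$

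is the optimal time constant, and Algorithm 1 attains it.

(a) If the graph has two sets of $\Omega(m)$ agents at distance $\Omega(D)$, then $\mathcal T=D$. This covers paths, rings, grids and tori of fixed dimension, complete binary trees, stars, and complete graphs.

(b) If the degree is bounded and $\chi=O(1)$, then $\mathcal T=\log(2b)$.

(c) Replace every edge of a cubic expander by a path of length $h$, and let $W=I-\mathcal L/6$, where $\mathcal L$ is the graph Laplacian. Then $\chi=\Theta(h)$. If $b\le h$ or $b\ge h^3$, then $\mathcal T=\chi\log(2+b/\chi)$.

*Proof.* With $\mathbf x_0=0$ we have $\Delta\le6LR^2$, so the upper bounds follow from Remark 2.

For the lower bound it suffices to treat the largest term of $\tau^*$. Theorem 2(d) gives the term $b$ when $b\ge2$; for $b=1$ that term is dominated by the last one. Theorem 2(b) with $|\mathcal S|=1$ and $r=\lceil b/4\rceil$ gives $b\sqrt{\kappa/m}$ when $\kappa-1\ge288m$. Otherwise that term is $O(b)$. It remains to obtain $\sqrt\kappa\,\mathcal T$.

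(a) Apply Theorem 2(c).

(b) If all degrees are at most $d_0$, then $s|\mathcal B(i,s)|\le(2d_0+2)^s$. Apply Theorem 2(b) to the set of all agents, with $r=1+\lfloor\log_{2d_0+2}\max\{1,b/4\}\rfloor$.

(c) We first bound $\chi$. Given real values on the vertices, let $\mathcal D$ be the sum of squared differences across edges, and let $\mathcal D_e$ be its part on path $e$. Two values on path $e$ differ by at most $\sqrt{h\mathcal D_e}$. By expansion, the squared deviations of the original vertices from their mean sum to $O(h\mathcal D)$. The squared deviations of all vertices from that mean therefore sum to $O(h^2\mathcal D)$. Since $W\succeq0$, we get $\chi=O(h)$.

For $h\ge8$, consider the vertices within distance $h/8$ of an original vertex, and those at distance at least $h/4$ from all original vertices. Both sets have $\Omega(m)$ members, and their distance is at least $h/8$. Testing the spectral gap on the distance to the first set gives $\chi=\Omega(h)$. Theorem 2(c), applied to subsets of equal size, gives the lower bound $\sqrt\kappa\,h$. For $h<8$, use Theorem 2(b) with $r=1$.

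Finally, $|\mathcal B(i,s)|=O(h2^{s/h})$, so $s|\mathcal B(i,s)|=O(h^24^{s/h})$. Once $b/h^2$ exceeds a constant, Theorem 2(b) applies to the set of all agents with $r=\Omega(h\log(b/h^2))$. For every $b$ we thus have the lower bound $\sqrt\kappa\,h\log(2+b/h^2)$. It has the same order as $\sqrt\kappa\,h\log(2+b/h)$ in the two stated ranges. ∎

For example, let $m\ge b^2$ and $\kappa\ge\max\{b^2,289\}$. The optimal time constant is $\sqrt\kappa$ on the complete graph. It is also $\sqrt\kappa$ on a bounded-degree expander with full gradients. On that expander with a block oracle, it is $\sqrt\kappa\log(2b)$.

## V. Concluding Remarks

Under the assumptions and per-iteration budget of [1], Algorithm 1 has a minimax optimal $1/k$ term and consensus violation $O(1/k^4)$. Without noise, its linear rate is optimal among all randomized algorithms on the families in Corollary 1. The lower bound identifies a cost specific to block oracles on networks: the time an agent needs to collect enough blocks for its next query.

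Two gaps remain. In Corollary 1(c), for $h<b<h^3$, the upper and lower bounds may differ by a factor $O(\log h)$. With noise, the two-term complexity in Remark 2 uses $\log(2m)$ in place of $\log(2+b/\chi)$, and we have not shown that this is necessary. Our lower bounds also require high dimension, and we have not optimized the numerical constants.

## References

[1] F. Yousefian, J. Yevale, H. D. Kaushik. Distributed randomized block stochastic gradient tracking method. arXiv:2110.06575, 2021.

[2] S. Pu, A. Nedić. Distributed stochastic gradient tracking methods. *Math. Program.*, 2021.

[3] A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.

[4] S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

[5] K. Huang, S. Pu, A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.

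[6] M. Sun, K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[8] H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. *JMLR*, 2024.

[9] I. Notarnicola, Y. Sun, G. Scutari, G. Notarstefano. Distributed big-data optimization via block-wise gradient tracking. arXiv:1808.07252, 2018.

[10] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

[11] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437, 2019.

[12] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.

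[13] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

[14] H. Li, Z. Lin, Y. Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373, 2020.

[15] Y. Liu, L. Chen, L. Luo. Decentralized convex finite-sum optimization with better dependence on condition numbers. *ICML*, 2024.

[16] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[17] A. Kulunchakov, J. Mairal. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. *JMLR*, 2020.

[18] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

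[20] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[21] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[22] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[23] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
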